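\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Guaranteed Monte Carlo Set-Membership Filtering\\ for Analytic Dynamic Systems via Complex Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-membership filter based on linearization has to enclose the remainder over the whole state ellipsoid. Fitting an ellipsoid to random samples of the remainder is simple, but the usual worst-case guarantees need a Lipschitz constant and a sample size exponential in the state dimension $n$. This paper removes both requirements by sampling at complex states. We assume that the remainder either is a polynomial of known degree $d$, or extends holomorphically, with a known but possibly very crude bound $M$, to the complexified state ellipsoid dilated by roughly $\sqrt n$. With probability $1-\delta$, a multiple of the sample second-moment matrix, padded by a tolerance $\rho$ in the second case, then defines an ellipsoid containing the entire remainder set. The sample size is linear in the number of outputs, does not otherwise depend on $n$, and is nearly linear in $\log d$ or $\log\log(M/\rho)$. With probability $1-\delta$, the resulting filter contains the state for as long as the assumption holds, which for polynomial systems is forever. It also does not diverge if the noise is small and nondegenerate, the derivatives are bounded near the trajectory, and the filter linearized along the true trajectory is bounded. When function values carry a fixed absolute error, we prove that the rate $\log\log M$ is optimal, that a bounded sample size requires a sampling radius of order $\sqrt n$, and that real sampling needs at least of order $(\log M)^n$ points.
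\end{abstract}

\noindent{\bf Keywords:} Nonlinear dynamic systems; set-membership filter; complex Monte Carlo sampling; semi-infinite optimization; sample complexity.

\section{Introduction}

When the noises of a dynamic system are known only to be bounded, a filter is asked for a set that contains the state. Recursions with ellipsoids go back to Schweppe \cite{Schweppe} and to Bertsekas and Rhodes \cite{BR}, and optimized versions were given in \cite{DWP,EC}. A nonlinear system can be treated by linearizing it and regarding the remainder as an additional bounded noise. The difficulty is then to enclose this remainder on-line. The extended set-membership filter of Scholte and Campbell \cite{SC} uses interval arithmetic, which is safe but can be very conservative. A recent comparison of nonlinear set-based observers is given in \cite{HA}.

Wang, Shen, Zhu and Pan \cite{WSZP} sought a method that needs neither interval bounds nor Lipschitz constants. They wrote the bounding step as a semi-infinite program and replaced its constraints by Monte Carlo samples. For the planar range and bearing sensor, they proved that the boundary of the remainder set comes from the boundary of the state ellipse. Semi-infinite formulations were pursued further in \cite{LZWS}. In \cite{WSZP}, however, the claim that finitely many samples enclose the whole remainder rests on simulation. The filter depends on this claim, since a single missed point may be the true state.

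The standard sampling guarantees are of two kinds. The scenario approach \cite{CG}, applied to filtering in \cite{DHLS}, bounds the probability mass of the missed points, but not how far outside they lie. Worst-case guarantees are obtained by making the samples a fine net and padding the result with a Lipschitz or curvature constant \cite{MSL,LBJP}. They need exponentially many samples in the dimension, which is described in \cite[Remark 3.9]{MSL} as an apparently inherent feature. For Hausdorff approximation from independent samples, an exponential lower bound is proved in \cite{LTSM}. For polynomials, the Carbery--Wright inequality \cite{CW} is dimension-free and leads to small robust hitting sets \cite{FS}, but the resulting bounds have to be multiplied by a factor exponential in the degree.

In this paper we show that, for analytic systems, random samples do give a worst-case enclosure if they are taken at \emph{complex} states in an enlarged ellipsoid. The reason is the maximum principle. A real analytic function can hide a narrow peak between the samples. In the complex domain a peak must continue outward as a ridge, and a narrow ridge forces doubly exponential growth. Our results are the following.
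\begin{itemize}
\item Let a remainder with $m$ outputs be a polynomial of degree $d$, or be holomorphic and bounded by $M$ on a complex ball of radius $O(\sqrt{n\log L})$. Here $L=O(\log d)$ or $L=O(\log\log(M/\rho))$ respectively, and $\rho$ is an additive tolerance. Then $O(L(m\log L+\log(1/\delta)))$ samples give, with probability $1-\delta$, a closed-form ellipsoid that contains the whole remainder set. With these samples and a small enlargement, the semidefinite program of \cite{WSZP} is also safe (Theorem \ref{thm:main}).
\item With probability $1-\delta$, the filter keeps the state for as long as this assumption holds. For a polynomial system, one fixed sample serves for all ellipsoids and all noise sequences (Theorem \ref{thm:contain}). Under small nondegenerate noise and bounded derivatives, the filter is asymptotically as tight as the one linearized along the true trajectory, uniformly in time, provided that the latter is bounded (Theorem \ref{thm:stable}).
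\item The method uses complex points, looks about $\sqrt n$ times farther than the state ellipsoid, and may overestimate a quadratic remainder by a factor of order $\sqrt n$. When function values carry a fixed absolute error, the first two features are necessary for dimension-free sample sizes, and the rate $\log\log M$ is optimal (Theorem \ref{thm:lower}). The third is necessary for a bounded sample size even with exact values (Theorem \ref{thm:width}).
\end{itemize}

Several tools are borrowed. Lemma \ref{lem:carleman} uses the differential inequality of Carleman \cite{Carleman}. The closest earlier estimate is that of Nazarov, Polterovich and Sodin \cite{NPS}: a nonzero harmonic function in the disc that vanishes at the center is positive on an area at least of order $1/\log$ of its doubling exponent. We pass to several variables by the Gaussian change of measure used in randomized smoothing \cite{CRK,LCWC}. There it certifies a smoothed function, whereas here the original function is certified. The step from exceedance probabilities to second moments follows the small-ball method \cite{KM}.

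Section \ref{sec:pre} states the problem, and Section \ref{sec:rec} recalls the ellipsoidal recursion. Section \ref{sec:mc} contains the bounding theorem, the filter and the lower bounds. Two examples appear in Section \ref{sec:ex} and conclusions in Section \ref{sec:con}. The remaining proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Problem formulation}

Norms are Euclidean or induced, $^*$ is the conjugate transpose, and $B$ is the closed unit ball of $\R^n$. For $P\succeq0$ let $\cE(c,P)=\{c+P^{1/2}u:\|u\|\le1\}$. Thus
\begin{equation}\label{eq:supp}
x\in\cE(c,P)\iff |\lambda^T(x-c)|^2\le\lambda^TP\lambda\quad\text{for all real unit vectors }\lambda .
\end{equation}
The system is
\[
x_{k+1}=f_k(x_k)+w_k,\qquad y_k=h_k(x_k)+v_k,
\]
with $x_k\in\R^n$, $y_k\in\R^{n_1}$, $w_k\in\cE(0,Q_k)$, $v_k\in\cE(0,R_k)$ and $x_0\in\cE(\hat x_0,P_0)$. The matrices $Q_k,R_k,P_0$ are known and positive definite. The goal is to compute ellipsoids $\cE_k=\cE(\hat x_k,P_k)$ containing $x_k$. No distribution is assumed for the noises, and all probabilities refer to the samples drawn by the filter.

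For a map $F$ with values in $\R^m$ and an ellipsoid $\cE(\hat x,EE^T)$ with $E\in\R^{n\times n}$, the \emph{remainder} is
\begin{equation}\label{eq:rem}
g(z)=F(\hat x+Ez)-F(\hat x)-F'(\hat x)Ez .
\end{equation}
The set to be enclosed is $g(B)$. We suppose that Jacobians are available and that $F$ can be evaluated at complex arguments. Arithmetic is exact except in Theorem \ref{thm:lower}. Let $\Omega=\{z\in\C^n:\|z\|\le r\}$, with $r>1$ specified below.

\begin{assumption}\label{ass}
The map $g$ is real at real points and satisfies one of the following.
\begin{itemize}
\item[(P)] It is a polynomial of degree at most $d$, where $d\ge2$ is known. We put $\rho=0$ and $G=d\log3$.
\item[(A)] It is holomorphic near $\Omega$ and $\|g\|\le M$ on $\Omega$, where $M$ is known. We choose a tolerance $\rho>0$ and put $G=\log(1+2M/\rho)$.
\end{itemize}
\end{assumption}
In case (P) nothing is assumed about the size of the coefficients.

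\subsection{The sampling distribution}

Choose $\varepsilon\in(0,1]$ and $\sigma>0$, and define
\begin{equation}\label{eq:par}
L=6\bigl(1+\log(1+G/\varepsilon)\bigr),\qquad
p=\exp\Bigl(-\bigl(\sqrt{\log L}+1/\sigma\bigr)^2\Bigr),\qquad
r=1+3\sigma\sqrt n .
\end{equation}
Let $Z\in\C^n$ have density $\pi^{-n}e^{-\|z\|^2}$, and let $U$ be independent of $Z$ and uniform on $[0,1]$. A \emph{sample} $\zeta$ is defined by
\[
\xi=\sigma2^UZ,\qquad \zeta=\xi\ \text{ if }\xi\in\Omega,\qquad \zeta=0\ \text{ otherwise}.
\]
Sample sizes will be given by
\begin{equation}\label{eq:N}
N(\ell,D,\delta)=\Bigl\lceil\frac{32}{p}\Bigl(\ell\log\frac{512D}{p}+\log\frac4\delta\Bigr)\Bigr\rceil,\qquad 0<\delta<1 .
\end{equation}
The \emph{standard choice} is $\varepsilon=\log2$ and $\sigma=\sqrt{\log L}$. Since $L\ge6$, it gives $p\ge1/(13L)$. Moreover, $L=O(\log d)$ in case (P), and $L=O(\log\log(M/\rho))$ in case (A) with $M/\rho\ge16$.

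\section{Set-membership prediction and measurement update}\label{sec:rec}

This section is classical \cite{Schweppe,BR,SC}. By (\ref{eq:supp}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sum}
\cE(0,X)+\cE(0,Y)\subset\cE\bigl(0,\beta^{-1}X+(1-\beta)^{-1}Y\bigr),\qquad0<\beta<1 .
\end{equation}
For $X\succ0$ the bound of least trace has the shape matrix
\[
X\oplus Y=(1+\alpha)X+(1+\alpha^{-1})Y,\qquad\alpha=\sqrt{\tr Y/\tr X},
\]
with $X\oplus0=X$. Since $X\preceq(\tr X)I$ and $Y\preceq(\tr Y)I$,
\begin{equation}\label{eq:oplus}
X\oplus Y\preceq X+\bigl(2\sqrt{\tr X\tr Y}+\tr Y\bigr)I .
\end{equation}
Two weights $\beta,\gamma\in(0,1)$ are fixed from now on.

\subsection{Prediction step}

\begin{proposition}\label{prop:pred}
Let $x_k\in\cE_k$, and let $\cE(0,S_k^f)$ contain the remainder set of $f_k$ on $\cE_k$. Then $x_{k+1}\in\cE_{k+1|k}=\cE(\hat x_{k+1|k},P_{k+1|k})$, where $A_k=f_k'(\hat x_k)$ and
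\begin{equation}\label{eq:pred}
\hat x_{k+1|k}=f_k(\hat x_k),\qquad
P_{k+1|k}=\beta^{-1}A_kP_kA_k^T+(1-\beta)^{-1}(Q_k\oplus S_k^f).
\end{equation}
\end{proposition}
\begin{proof}
The prediction error is $A_k(x_k-\hat x_k)+w_k+g(u)$ for some $u\in B$. Apply (\ref{eq:sum}) twice.
\end{proof}

\subsection{Measurement update step}

Put
\[
\Phi(K;P,C,R)=\gamma^{-1}(I-KC)P(I-KC)^T+(1-\gamma)^{-1}KRK^T .
\]
Completing the square shows that $\Phi$ is minimized in the semidefinite order by
\begin{equation}\label{eq:gain}
K=PC^T\bigl(CPC^T+\tfrac{\gamma}{1-\gamma}R\bigr)^{-1}.
\end{equation}

\begin{proposition}\label{prop:upd}
Let $x_{k+1}\in\cE_{k+1|k}$, and let $\cE(0,S_{k+1}^h)$ contain the remainder set of $h_{k+1}$ on $\cE_{k+1|k}$. Take $P=P_{k+1|k}$, $C=h_{k+1}'(\hat x_{k+1|k})$, $R=R_{k+1}\oplus S^h_{k+1}$ and $K$ from (\ref{eq:gain}). Then $x_{k+1}\in\cE_{k+1}$, where
\begin{equation}\label{eq:upd}
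\hat x_{k+1}=\hat x_{k+1|k}+K\bigl(y_{k+1}-h_{k+1}(\hat x_{k+1|k})\bigr),\qquad P_{k+1}=\Phi(K;P,C,R).
\end{equation}
\end{proposition}
\begin{proof}
The error is $(I-KC)(x_{k+1}-\hat x_{k+1|k})-K(v_{k+1}+g(u))$ for some $u\in B$. Apply (\ref{eq:sum}) twice.
\end{proof}

\section{Monte Carlo set-membership filtering with complex samples}\label{sec:mc}

We first construct the matrices $S_k^f$ and $S_k^h$ from samples. We then analyze the filter, and finally show what no sampling method can improve.

\subsection{Ellipsoid bounding of the remainder via complex sampling}

\begin{theorem}\label{thm:main}
Let $g:\Omega\to\C^m$ satisfy Assumption \ref{ass}, and let $\zeta_1,\dots,\zeta_N$ be independent samples with $N\ge N(m+2,2,\delta)$. With probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item[(i)] $g(B)\subset\cE(0,S)$, where
\begin{equation}\label{eq:S}
S=\rho^2I+\frac{2e^{2\varepsilon}}{pN}\sum_{i=1}^N\re\bigl(g(\zeta_i)g(\zeta_i)^*\bigr).
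\end{equation}
\item[(ii)] $g(B)\subset\cE(c,e^{2\varepsilon}P+\rho^2I)$ for every real $c$ and real $P\succ0$ such that
\begin{equation}\label{eq:sdp}
(g(\zeta_i)-c)^*P^{-1}(g(\zeta_i)-c)\le1,\qquad i=1,\dots,N.
\end{equation}
\end{itemize}
For the standard choice, $N(m+2,2,\delta)=O\bigl(L(m\log L+\log(1/\delta))\bigr)$ with an absolute constant.
\end{theorem}

The constraints (\ref{eq:sdp}) are those of the sampled program in \cite{WSZP}, imposed at complex points. Part (i) needs no optimization at all. We prove the theorem through three lemmas. The first is a quantitative maximum principle in one variable.

\begin{lemma}\label{lem:carleman}
Let $\psi$ be holomorphic near the disc $|t|\le3$, and let $0<\tau<|\psi(0)|$. Put
\[
v=\log^+(|\psi|/\tau),\qquad J(s)=\frac1{2\pi}\int_0^{2\pi}v(e^{s+i\theta})^2\,d\theta .
\]
If $t=2^Ue^{i\Theta}$, with $\Theta$ uniform on $[0,2\pi]$ and independent of $U$, then
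\[
\Prob\bigl(|\psi(t)|>\tau\bigr)\ge\Bigl(3+\frac32\log\frac{J(\log3)}{J(0)}\Bigr)^{-1}.
\]
\end{lemma}

\begin{proof}
The function $\max(x,0)$ is a uniform limit of smooth convex nonnegative functions $\chi$ that vanish exactly on $(-\infty,0]$. It therefore suffices to prove the inequality with $v=\chi(\log(|\psi|/\tau))$. This $v$ is smooth, nonnegative and subharmonic, and it is positive exactly where $|\psi|>\tau$. Since $v^2$ is subharmonic too, $J'\ge0$ and $J\ge v(0)^2>0$.

Let $q(s)\in(0,1]$ be the fraction of the circle $|t|=e^s$ on which $v>0$, and let $\langle\cdot\rangle$ denote the mean over $\theta$. From $v_{ss}+v_{\theta\theta}\ge0$ and an integration by parts,
\[
J''=2\langle v_s^2\rangle+2\langle vv_{ss}\rangle\ge2\langle v_s^2\rangle+2\langle v_\theta^2\rangle\ge0 .
\]
By the Cauchy--Schwarz inequality, $J'^2\le4J\langle v_s^2\rangle$. If $q<1$, the set where $v>0$ consists of arcs of angle at most $2\pi q$, and $v$ vanishes at their ends. Wirtinger's inequality on each arc gives $\langle v_\theta^2\rangle\ge J/(4q^2)$. Hence $H=J+J'$ satisfies
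\[
H'\ge J'+\frac{J'^2}{2J}+\frac{J}{2q^2}
=\frac{H^2}{2J}+\frac J2\Bigl(\frac1{q^2}-1\Bigr)
\ge H\sqrt{\frac1{q^2}-1}\ge H\Bigl(\frac1q-1\Bigr).
\]
The inequality $H'\ge H(1/q-1)$ also holds when $q=1$.

The probability to be bounded is the mean $\bar q$ of $q$ over $[0,\log2]$. Integration and Jensen's inequality give $H(\log2)\ge J(0)\,2^{1/\bar q-1}$. Since $J$ is convex and $\log(3/2)<1$, we also have $J(\log3)\ge\log(3/2)\,H(\log2)$. Therefore
\[
\frac1{\bar q}\le1-\frac{\log\log(3/2)}{\log2}+\frac1{\log2}\log\frac{J(\log3)}{J(0)}
\le3+\frac32\log\frac{J(\log3)}{J(0)} .\qedhere
\]
\end{proof}

The second lemma says that a single sample has a definite chance of nearly matching the value at any point of $B$, whatever the dimension.

\begin{lemma}[Exceedance Lemma]\label{lem:exceed}
Let $\varphi$ be a scalar function holomorphic near $\Omega$, and let $u\in B$ with $\varphi(u)\ne0$. Suppose that either $|\varphi|\le e^G|\varphi(u)|$ on $\Omega$, or $\varphi$ is a polynomial of degree at most $d$ and $G=d\log3$. Then
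\[
\Prob\bigl(|\varphi(\zeta)|>e^{-\varepsilon}|\varphi(u)|\bigr)\ge\max\bigl\{p,\ e^{-2r/\sigma^2}/L\bigr\}.
\]
\end{lemma}

\begin{proof}
Put $\tau=e^{-\varepsilon}|\varphi(u)|$ and $\mathcal D=\{z\in\Omega:|\varphi(z)|>\tau\}$.

\emph{Step 1: a complex line through $u$.} Fix $Z$ with $\|Z\|\le\sqrt n$. The function $\psi(t)=\varphi(u+\sigma tZ)$ is holomorphic near $|t|\le3$, and $\sqrt{J(0)}\ge v(0)=\varepsilon$. We claim that
\begin{equation}\label{eq:growth}
\sqrt{J(\log3)}\le\sqrt{J(0)}+G .
\end{equation}
In the bounded case this follows from $v\le\varepsilon+G$. In the polynomial case, $\tilde\psi(w)=w^d\psi(1/w)$ is a polynomial, and
\[
v(3e^{i\theta})\le d\log3+\log^+\bigl(|\tilde\psi(e^{-i\theta}/3)|/\tau\bigr).
\]
By subharmonicity, the quadratic mean of $\log^+(|\tilde\psi|/\tau)$ on $|w|=1/3$ is at most its quadratic mean on $|w|=1$, which is $\sqrt{J(0)}$. Minkowski's inequality gives (\ref{eq:growth}).

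Thus $J(\log3)/J(0)\le(1+G/\varepsilon)^2$. With $t$ as in Lemma \ref{lem:carleman}, the point $u+\sigma tZ$ lies in $\mathcal D$ with probability at least $2/L$.

\emph{Step 2: a random line.} Now let $Z$ be random. The variable $\|Z\|^2$ has a gamma distribution with mean $n$, and its median is below its mean \cite{CR}. So $\Prob(\|Z\|\le\sqrt n)\ge1/2$. Since $\sigma tZ$ has the same law as $\xi$,
\[
\Prob(u+\xi\in\mathcal D)\ge1/L .
\]

\emph{Step 3: removing the shift.} Given $s=\sigma2^U$, the density of $u+\xi$ relative to that of $\xi$ is
\[
\Lambda(z)=\exp\bigl((2\re(u^Tz)-\|u\|^2)/s^2\bigr).
\]
For $b>1$, a Gaussian integral gives $\Ex[\Lambda(\xi)^b\mid s]=e^{b(b-1)\|u\|^2/s^2}\le e^{b(b-1)/\sigma^2}$. By H\"older's inequality,
\[
\frac1L\le\Ex\bigl[\Lambda(\xi)\mathbf 1_{\mathcal D}(\xi)\bigr]\le e^{(b-1)/\sigma^2}\,\Prob(\xi\in\mathcal D)^{(b-1)/b}.
\]
The choice $b=1+\sigma\sqrt{\log L}$ yields $\Prob(\xi\in\mathcal D)\ge p$. The other bound follows from $\Lambda\le e^{2r/\sigma^2}$ on $\Omega$. Finally, $\zeta=\xi$ whenever $\xi\in\mathcal D$.
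\end{proof}

The third lemma is a standard consequence of Vapnik--Chervonenkis theory. Its constants are derived in the Appendix.

\begin{lemma}\label{lem:vc}
Let $\Psi(z,\vartheta)$ be real and continuous on $\Omega\times\R^\ell$, and a polynomial of degree at most $D$ in $\vartheta$. Draw $N\ge N(\ell,D,\delta)$ independent samples. With probability at least $1-\delta$, every set $\{z:\Psi(z,\vartheta)>0\}$ that has probability at least $p$ contains at least $pN/2$ of the samples.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:vc} to $\Psi=|\lambda^Tg(z)-a|^2-t$, which has degree two in $(\lambda,a,t)\in\R^{m+2}$. Let $\lambda$ be a real unit vector, $a\in\R$ and $u\in B$. Put $\varphi=\lambda^Tg-a$ and suppose that $|\varphi(u)|>\rho$. In case (P), $\varphi$ has degree at most $d$. In case (A),
\[
|\varphi|\le|\varphi(u)|+2M\le e^G|\varphi(u)|\quad\text{on }\Omega .
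\]
Lemma \ref{lem:exceed} applies in both cases. Hence, on the event of Lemma \ref{lem:vc}, simultaneously for all $\lambda$, $a$ and $u$,
\begin{equation}\label{eq:depth}
|\lambda^Tg(u)-a|>\rho\ \Longrightarrow\
\#\bigl\{i:|\lambda^Tg(\zeta_i)-a|>e^{-\varepsilon}|\lambda^Tg(u)-a|\bigr\}\ge pN/2 .
\end{equation}
Take $a=0$. Since $\lambda^T\re(ww^*)\lambda=|\lambda^Tw|^2$, we obtain $|\lambda^Tg(u)|^2\le\lambda^TS\lambda$, and (i) follows from (\ref{eq:supp}).

For (ii), take $a=\lambda^Tc$. By (\ref{eq:sdp}) and the Cauchy--Schwarz inequality, $|\lambda^Tg(\zeta_i)-a|^2\le\lambda^TP\lambda$ for every $i$. Then (\ref{eq:depth}) gives $|\lambda^T(g(u)-c)|^2\le\max\{\rho^2,e^{2\varepsilon}\lambda^TP\lambda\}$.
\end{proof}

\begin{remark}\label{rem:width}
The size of $S$ is set by the actual values of $g$, while $M$ and $d$ enter only through $L$. For example, suppose that $\lambda^Tg(z)=z^TXz$ for a unit vector $\lambda$ and a real symmetric $X$. The true half-width in this direction is $\max_B|\lambda^Tg|=\|X\|$. Since $\Ex|Z^TXZ|^2=2\tr X^2$,
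\[
\Ex[\lambda^TS\lambda]\le\rho^2+64e^{2\varepsilon}\sigma^4p^{-1}\operatorname{rank}(X)\,\|X\|^2 .
\]
For $d=2$ and the standard choice, the overestimation factor is thus $O(\sqrt{\operatorname{rank}X})$ in root mean square.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} does not use the special form (\ref{eq:rem}). It applies equally to the residual of a higher-order Taylor model. It can also be localized. If $g$ is holomorphic and bounded only up to distance $r_1\le1$ from $B$, cover $B$ by at most $(3r/r_1)^n$ balls of radius $r_1/r$ centered in $B$, and apply the theorem to each.
\end{remark}

\subsection{The filter, its guarantee and its stability}

Fix one case of Assumption \ref{ass} and the parameters (\ref{eq:par}), and let $m=\max(n,n_1)$. The $j$th bounding step below uses $N(m+2,2,\delta_j)$ fresh samples, where $\delta_j=\delta/(j(j+1))$.

\begin{algorithm}[Set-membership filtering with complex samples]\label{alg}\mbox{}
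\begin{itemize}
\item Step 1: (Initialization) Start from $k=0$ and $\cE_0$.
\item Step 2: (Bounding) Sample the remainder of $f_k$ on $\cE_k$ and form $S_k^f$ by (\ref{eq:S}).
\item Step 3: (Prediction) Compute $\cE_{k+1|k}$ by (\ref{eq:pred}).
\item Step 4: (Bounding) Sample the remainder of $h_{k+1}$ on $\cE_{k+1|k}$ and form $S_{k+1}^h$ by (\ref{eq:S}).
\item Step 5: (Measurement update) Compute $\cE_{k+1}$ by (\ref{eq:upd}).
\item Step 6: Increase $k$ by one and return to Step 2.
\end{itemize}
\end{algorithm}

With the standard choice, step $k$ uses $O\bigl(L(m\log L+\log((k+1)/\delta))\bigr)$ function values.

\begin{theorem}\label{thm:contain}
\begin{itemize}
\item[(i)] Let the noises be arbitrary within their bounds. They may depend on the samples already drawn. With probability at least $1-\delta$, we have $x_k\in\cE_k$ for every $k$ up to which all remainders have satisfied Assumption \ref{ass}. In case (P), if all $f_k,h_k$ are polynomials of degree at most $d$, this covers every $k$.
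\item[(ii)] In case (P), let $f_k(x)=f(x,a_k)$ and $h_k(x)=h(x,a_k)$, where $f,h$ are real polynomial maps of total degree at most $d$ and the inputs $a_k\in\R^{n_a}$ are known. Draw
\[
N(n^2+n+n_a+m+2,\ 2d+2,\ \delta/2)
\]
samples once, and use them in every bounding step. With probability at least $1-\delta$, this one draw gives $x_k\in\cE_k$ for all $k$, all initial ellipsoids containing $x_0$, all inputs and all admissible noises.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The $j$th remainder is determined before its samples are drawn. By Theorem \ref{thm:main}, the probability that it satisfies Assumption \ref{ass} and is not enclosed is at most $\delta_j$. These numbers sum to $\delta$. Outside the union of these events, Propositions \ref{prop:pred} and \ref{prop:upd} give the claim by induction.

(ii) For fixed $z$, the remainder (\ref{eq:rem}) of $f$ is a polynomial of degree at most $d$ in $\hat x$, $E$ and the input. Include these $n^2+n+n_a$ variables among the parameters of $\Psi$ in the proof of Theorem \ref{thm:main}. Then $\Psi$ has degree at most $2d+2$. With probability at least $1-\delta/2$, (\ref{eq:depth}) therefore holds for all remainders of $f$ at once. The same is true for $h$. On both events, every possible bounding step succeeds.
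\end{proof}

Containment is useful only if the ellipsoids stay small. Let $\Pi_k$ and $\Pi_{k+1|k}$ be the shape matrices produced by (\ref{eq:pred})--(\ref{eq:upd}) from $\Pi_0=P_0$ when $S^f=S^h=0$ and the Jacobians are taken at the true states. They describe the same filter, with the same weights, for the system linearized along the true trajectory.

\begin{theorem}\label{thm:stable}
Let $c_0\ge1$ and $r_0,\nu>0$. Suppose that for all $k$:
\begin{itemize}
\item[(H1)] $f_k$ and $h_k$ are holomorphic on the complex ball $\|z-x_k\|<r_0$, and their first and second derivatives have norm at most $c_0$ there;
\item[(H2)] $c_0^{-1}\nu^2I\preceq Q_k\preceq c_0\nu^2I$ and $c_0^{-1}\nu^2I\preceq R_k\preceq c_0\nu^2I$;
\item[(H3)] $\Pi_k\preceq c_0\nu^2I$.
\end{itemize}
Run the filter either in case (P), for a polynomial system of degree at most $d$, or in case (A), with any $M\ge c_0r_0^2$ and $\rho\le\nu^2$. Put $\mu=m\nu r^2/\sqrt p$. There is a constant $\Gamma$, depending only on $c_0,r_0,\beta,\gamma$, such that if $\Gamma\mu\le1$, then with probability at least $1-\delta$,
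\[
x_k\in\cE_k\quad\text{and}\quad P_k\preceq(1+\Gamma\mu)\,\Pi_k\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\noindent\textbf{Proof:} Given in the Appendix.

\medskip
For the standard choice, $\mu=O(mn\nu\sqrt L\log L)$. This tends to zero with the noise level $\nu$, both for fixed $d$ and for fixed $M$ with $\rho=\nu^2$. In case (P) the filter uses neither $c_0$ nor $r_0$.

\subsection{Lower bounds for sampling methods}

Fix an evaluation error $\omega\in(0,1/4]$, and let $r>1$ be arbitrary. Consider scalar remainders $\varphi$ that are holomorphic near $\Omega$, real at real points and bounded by $M$ on $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)=0$. A \emph{bounding method} requests at most $N$ values of $\varphi$ at points of $\Omega$, chosen adaptively and at random. It receives each value with an error of modulus at most $\omega$, and returns a number $b$. We ask for two properties, each with probability at least $3/4$:
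\begin{itemize}
\item $b\ge\max_B|\varphi|$, for each such $\varphi$ and each choice of the errors;
\item $b<1$ when all received values are zero.
\end{itemize}
The second property only excludes vacuous answers. Let $N_\C$ be the least possible $N$, and let $N_\R$ be the least $N$ when all requested points are real.

\begin{theorem}\label{thm:lower}
Let $j=4+\lceil\log_2(1/\omega)\rceil$, and let $L$ be given by (\ref{eq:par}) with $G=\log(1+4M)$ and $\varepsilon=\log2$.
\begin{itemize}
\item[(i)] For fixed $n$, $r$ and $\omega$, $N_\C=\Theta(\log\log M)$ as $M\to\infty$.
\item[(ii)] If $M\ge r^j$, then
\[
\frac18\exp\Bigl(\frac{n}{8r^2}\Bigr)\le N_\C\le
\Bigl\lceil2\exp\Bigl(\Bigl(\sqrt{\log L}+\frac{3\sqrt n}{r-1}\Bigr)^2\Bigr)\Bigr\rceil .
\]
\item[(iii)] If $M\ge4r^2e^{16jr}$, then
\[
N_\R\ge\frac12\Bigl(\frac{\log(M/(4r^2))}{16jr}\Bigr)^n .
\]
\end{itemize}
\end{theorem}

For instance, take $r=1+3\sqrt n$ and $M=4r^2e^{32jr}$, so that $L=O(\log n)$. Then every real method needs at least $2^{n-1}$ values, while $(\log n)^{1+o(1)}$ complex values suffice. The next theorem shows that the factor in Remark \ref{rem:width} has the best possible order for a bounded sample size.

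\begin{theorem}\label{thm:width}
Let $n\ge2$ and $\kappa\ge1$. Suppose that an adaptive randomized method uses $N\ge1$ exact values at points of $\C^n$. Suppose also that, for each real quadratic form $\varphi$, it returns $b$ with $\max_B|\varphi|\le b\le\kappa\max_B|\varphi|$ with probability at least $3/4$. Then
\[
\kappa\ge\frac1{160}\sqrt{\lfloor n/2\rfloor/N}.
\]
\end{theorem}
\noindent Both theorems are proved in the Appendix.

\section{Examples in target tracking and polynomial dynamics}\label{sec:ex}

We verify the hypotheses for two models. No simulations are reported.

\begin{example}[Range and bearing]
Let $h$ give the range and bearing of a planar target, as in \cite{WSZP}. Suppose that $\hat x$ has range $\hat\varrho>0$ and bearing $\hat\theta$. For a complex displacement $\Delta$, put
\[
s_\pm=\frac{\Delta(1)\pm i\Delta(2)}{\hat x(1)\pm i\hat x(2)} .
\]
With principal branches, the holomorphic extension of $h$ is
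\[
h(\hat x+\Delta)=\Bigl(\hat\varrho\sqrt{1+s_+}\sqrt{1+s_-},\ \ \hat\theta+\frac{\log(1+s_+)-\log(1+s_-)}{2i}\Bigr).
\]
If $r\|E\|\le\hat\varrho/3$, then $|s_\pm|<1/2$ for $\Delta\in E\Omega$, and (A) holds for any $M\ge3\hat\varrho+1$. The filter can test this on-line. A poor bound costs little: the standard choice gives $L<25$ for $M/\rho=10^6$ and $L<48$ for $M/\rho=10^{300}$.

Now let the dynamics be the constant-velocity model $A=\bigl[\begin{smallmatrix}I&TI\\0&I\end{smallmatrix}\bigr]$, and let the true position stay in a compact subset of the open right half-plane. Then (H1) holds, and $h'(x_k)=D_k[I\ \ 0]$ with $D_k^{\pm1}$ bounded. For the gain $K=[I\ \ T^{-1}I]^TD_k^{-1}$, the matrix $Y=(I-Kh'(x_k))A$ is constant and $Y^2=0$. Under (H2), minimality of (\ref{eq:gain}) gives
\[
\Pi_k\preceq(\beta\gamma)^{-1}Y\Pi_{k-1}Y^T+O(\nu^2)I .
\]
Hence (H3) holds, after enlarging $c_0$, if $P_0=O(\nu^2)$. Theorem \ref{thm:stable} then applies for small $\nu$.
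\end{example}

\begin{example}[A numerical integrator]
Let $f$ consist of $s\ge2$ explicit Euler steps for a quadratic vector field on $\R^n$. Its degree may be as large as $2^s$, but $L=O(s)$. By Theorem \ref{thm:main}, $O\bigl(s(n\log s+\log(1/\delta))\bigr)$ runs of the integrator from complex initial states enclose the remainder over any given ellipsoid, with probability $1-\delta$. No bound on the vector field or its derivatives is used.
\end{example}

\section{Conclusion}\label{sec:con}

Under Assumption \ref{ass}, complex sampling turns the Monte Carlo bounding step into a worst-case enclosure that holds with high probability. It needs no Lipschitz constant, and its sample size is linear in the number of outputs. The resulting filter does not diverge under the small-noise conditions of Theorem \ref{thm:stable}. The samples lie outside the state ellipsoid, so the enclosure can be loose when that ellipsoid is large compared with the scale of the nonlinearity. The numerical constants in (\ref{eq:par}) and (\ref{eq:N}) are also large, and we claim no practical advantage in low dimension. It remains open to find sharp constants and the best tradeoff between sample size and overestimation.

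\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:vc}]
We use two known results. By Warren's theorem in the form of \cite[Corollary 2.1]{GJ}, any $2N\ge\ell$ real polynomials of degree at most $D$ in $\ell$ variables have at most $W=(16eDN/\ell)^\ell$ sign patterns. So our family of sets cuts out at most $W$ subsets of any $2N$ points. For such a family, the relative deviation inequality of Vapnik and Chervonenkis \cite{AS}, \cite[Theorem 5.1]{BBL} states that
\[
\Prob\Bigl(\sup_{\mathcal D}\frac{\pi(\mathcal D)-\pi_N(\mathcal D)}{\sqrt{\pi(\mathcal D)}}>t\Bigr)\le4We^{-Nt^2/4},
\]
where $\pi$ is the law of a sample and $\pi_N$ is the empirical law.

If $\pi(\mathcal D)\ge p$ and $\pi_N(\mathcal D)<p/2$, the ratio exceeds $\sqrt p/2$. The failure probability is therefore at most $4We^{-pN/16}$. The inequality $\log x\le x-1$ at $x=pN/(32\ell)$ gives
\[
\log W\le\ell\log(512D/p)+pN/32 .
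\]
By (\ref{eq:N}), the failure probability is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Work on the event that every remainder satisfying Assumption \ref{ass} is enclosed. By the proof of Theorem \ref{thm:contain}, it has probability at least $1-\delta$. Put $\eta=\Gamma\mu\le1$, where $\Gamma\ge1$, and note that $\nu\le\nu r\le\mu\le1/\Gamma$. Constants in $O(\cdot)$ depend only on $c_0,r_0,\beta,\gamma$, and not on $\Gamma$ or $k$. Assume inductively that $x_k\in\cE_k$ and $P_k\preceq(1+\eta)\Pi_k$. This holds for $k=0$.

\emph{Prediction.} If $P_k=EE^T$, then $\|\hat x_k-x_k\|\le\|E\|\le\sqrt{2c_0}\,\nu$. The set $\hat x_k+E\Omega$ lies within distance $O(\nu r)$ of $x_k$. For large $\Gamma$, it is therefore inside the ball of (H1), and $r\|E\|\le r_0$. Taylor's formula gives $\|g\|\le\frac12c_0r^2\|E\|^2$ on $\Omega$. This bound is both at most $c_0r_0^2$ and $O(\nu^2r^2)$. So Assumption \ref{ass} holds, $x_{k+1}\in\cE_{k+1|k}$, and
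\[
\tr S_k^f=O(m\nu^4r^4/p)=O(\nu^2\mu^2/m).
\]
Since $\tr Q_k=O(m\nu^2)$, (\ref{eq:oplus}) gives $Q_k\oplus S_k^f\preceq Q_k+O(\mu\nu^2)I$. Also $\|A_k-f_k'(x_k)\|=O(\nu)$. Hence, for large $\Gamma$,
\begin{equation}\label{eq:slack}
P_{k+1|k}\preceq(1+\eta)\Pi_{k+1|k}-\frac{\eta}{1-\beta}Q_k+O(\mu\nu^2)I
\preceq(1+\eta)\Pi_{k+1|k}-\frac{\eta\nu^2}{2c_0}I .
\end{equation}

\emph{Measurement update.} We have $\Pi_{k+1|k}=O(\nu^2)$, so the same argument applies to the remainder of $h_{k+1}$. It gives $x_{k+1}\in\cE_{k+1}$ and $R_{k+1}\oplus S_{k+1}^h\preceq R_{k+1}+O(\mu\nu^2)I$. It also shows that the Jacobian used by the filter differs by $O(\nu)$ from $C^\circ=h_{k+1}'(x_{k+1})$.

Let $K^\circ$ be the gain that produces $\Pi_{k+1}$. By (\ref{eq:gain}) and (H2), $\|K^\circ\|=O(1)$. Put $Y=I-K^\circ C^\circ$. Minimality of the filter's own gain, followed by (\ref{eq:slack}) and (H2), gives
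\begin{align*}
P_{k+1}&\preceq\Phi(K^\circ;P_{k+1|k},C^\circ,R_{k+1})+O(\mu\nu^2)I\\
&\preceq(1+\eta)\Pi_{k+1}-\frac{\eta\nu^2}{2c_0}\bigl(YY^T+K^\circ K^{\circ T}\bigr)+O(\mu\nu^2)I .
\end{align*}
Every vector satisfies $\lambda=Y^T\lambda+C^{\circ T}K^{\circ T}\lambda$. Hence $YY^T+K^\circ K^{\circ T}\succeq(1+c_0^2)^{-1}I$. For large $\Gamma$ the negative term absorbs the last one, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Upper bounds.} Sample with $\sigma=(r-1)/(3\sqrt n)$. Let $y$ be the largest modulus received, and return $b=\max\{1/2,\,2(y+\omega)\}$. If $y=0$, then $b=1/2$. If $\max_B|\varphi|>1/2$, Lemma \ref{lem:exceed} applies at a maximizer $u$. Let $p'$ be the bound in that lemma. Among $\lceil2/p'\rceil$ samples, one satisfies $|\varphi(\zeta_i)|>|\varphi(u)|/2$ with probability at least $1-e^{-2}>3/4$, and then $b\ge|\varphi(u)|$. The two terms in $p'$ give the upper bounds in (ii) and (i).

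\emph{A common lower-bound argument.} Suppose that a random admissible $\varphi$ always has $\max_B|\varphi|\ge1$, and that $\Prob(|\varphi(z)|>\omega)\le q$ at each permitted point $z$. Answer zero whenever $|\varphi(z)|\le\omega$, and answer exactly otherwise. Conditionally on the random choices of the method, the run differs from the all-zero run with probability at most $Nq$. Hence $3/4-Nq\le\Prob(b<1)\le1/4$, and so
\begin{equation}\label{eq:hide}
N\ge1/(2q).
\end{equation}

\emph{Part (i).} We use the entire function $V(w)=\int_0^\infty e^{wt}t^{-t}\,dt$ of Newman \cite{Newman}. It satisfies $V(0)\ge1$. Since $(|w|+1)t-t\log t\le e^{|w|}$, it also satisfies $|V(w)|\le\exp(e^{|w|})$. For $|\im w|>\pi/2$, rotating the path of integration to the upper or lower imaginary half-axis gives $|V(w)|\le1/(|\im w|-\pi/2)$. Therefore
\[
\psi(w)=V(iw)V(-iw)/V(0)^2
\]
is real on $\R$, has $\psi(0)=1$, and obeys $|\psi(w)|\le1/4$ for $|\re w|\ge4$.

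Choose an integer $l$ with $4r^24^{-l}\le\omega$. Let $a$ be uniform on $[1/2,1]$ and put
\[
\varphi(z)=4z_1^2\,\psi(T(z_1-a))^l,\qquad T=\frac1{2r}\log\frac{\log(M/(4r^2))}{2l},
\]
where $M$ is so large that $T>0$. On $\Omega$ we have $|\varphi|\le4r^2\exp(2le^{2Tr})=M$, and $\varphi(a,0,\dots,0)\ge1$. Moreover, $|\varphi(z)|>\omega$ requires $|\re z_1-a|<4/T$. So $q=16/T$ is allowed, and (\ref{eq:hide}) gives $N_\C\ge T/32$.

\emph{Part (ii).} Let $a$ be uniform on the real unit sphere and put $\varphi(z)=(a^Tz)^j$. If $z=x+iy\in\Omega$ and $|\varphi(z)|>\omega$, then $|a^Tz|>1/2$. Hence $|a^Tx|>\|x\|/(2r)$ or $|a^Ty|>\|y\|/(2r)$. The spherical cap bound $\Prob(a_1\ge t)\le e^{-nt^2/2}$ for $0\le t<1$ \cite[Lemma 2.2]{Ball} allows $q=4e^{-n/(8r^2)}$.

\emph{Part (iii).} Let $T=\log(M/(4r^2))/(2jr)\ge8$, and let $a$ be uniform in the real ball of radius $1/4$ about $(3/4,0,\dots,0)$. Put
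\[
\varphi(z)=4z_1^2\Bigl(\frac{\sin w}{w}\Bigr)^j,\qquad w^2=T^2(z-a)^T(z-a).
\]
This function is entire, because $(\sin w)/w$ is an entire function of $w^2$. On $\Omega$ we have $|w|\le2Tr$, so $|\varphi|\le4r^2e^{2jTr}=M$. Also $a\in B$ and $\varphi(a)\ge1$. At a real point $x$ with $w=T\|x-a\|\ge2$, we have $|x_1|\le1+w/T\le w$, and therefore
\[
|\varphi(x)|\le4w^{2-j}\le2^{4-j}\le\omega .
\]
So $q=(8/T)^n$ is allowed at real points, and (\ref{eq:hide}) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
We use a Gaussian matrix with a planted rank-one term, as in lower bounds for matrix sketching \cite{LW}. Let $l=\lfloor n/2\rfloor$, and let $z',z''$ be two disjoint blocks of $l$ coordinates. For a real $l\times l$ matrix $X$, the form $\varphi(z)=z'^TXz''$ has $\max_B|\varphi|=\|X\|/2$. We compare
\[
X=W\qquad\text{and}\qquad X=W+t\,a\tilde a^T,\qquad t=\frac{l}{4\sqrt N},
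\]
where $W$ has independent standard normal entries and $a,\tilde a$ are independent uniform unit vectors.

Each value of $\varphi$ reveals two real linear functionals of $X$. After Gram--Schmidt orthogonalization, the method observes $\tr(Y_i^TX)$ for at most $2N$ matrices $Y_i$. These are orthonormal in the Frobenius inner product, and each is chosen from the earlier observations. Given the past and $a,\tilde a$, the $i$th observation is normal with variance one. Its mean is $0$ in the first model and $t\,a^TY_i\tilde a$ in the second.

For fixed $a,\tilde a$, the chain rule shows that the relative entropy of the first law of the observations with respect to the second is $\frac12t^2\,\Ex\sum_i(a^TY_i\tilde a)^2$. The expectation is taken in the first model, where the $Y_i$ do not depend on $a,\tilde a$. The average over $a,\tilde a$ is thus at most $Nt^2/l^2=1/16$. By convexity and Pinsker's inequality, the two laws of $b$ are within $\sqrt{1/32}<0.18$ in total variation.

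Since $\Ex\|W\|\le2\sqrt l$ \cite{DS}, we have $\|W\|\le20\sqrt l$ with probability at least $0.9$. In the first model, $b\le10\kappa\sqrt l$ therefore holds with probability at least $0.65$. In the second, $b\ge t/2-10\sqrt l$ holds with probability at least $0.65$, so in the first it holds with probability at least $0.47$. The two events must intersect. Hence $t/2\le20\kappa\sqrt l$, which is the claim.
\end{proof}

\end{document}
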